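# Davenport Constants Control Tensor Sizes for Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A network built on invariant tensor layers is universal when the polynomials it computes separate orbits. For translations of images, Rybin, Sun and Luo bounded the required tensor size by a Davenport constant. Their argument needs a commutative group. We prove that for every finite group $G$, in every real or complex representation, invariants of degree $O((m\log|G|)^4)$ separate all orbits, where $m$ is the largest order of an element of $G$. The bound does not depend on the dimension. It follows that the worst-case tensor size is polynomially equivalent to the largest Davenport constant of an abelian subgroup. This answers a question of Hegedűs, Maróti and Pyber for separating invariants in characteristic zero. The proof combines a volume estimate obtained from Urysohn width with a dimension-free form of the Angehrn–Siu method.

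## 1 Introduction

Many universality theorems for invariant networks are proved by realizing invariant polynomials (Maron et al., 2019; Yarotsky, 2022). A polynomial of degree $k$ is an invariant linear layer applied to a tensor of size $k$, that is, a tensor with $k$ indices. The cost is exponential in $k$, so one wants to know which features of a group force $k$ to be large.

Rybin et al. (2023) looked for bounds that reflect the structure of the group. For translations of $d\times d$ images they obtained $2d-1$, the Davenport constant of $C_d\times C_d$, by diagonalizing the action. A noncommutative action cannot be diagonalized, and the published general bounds we know save at most a small power of $|G|$ over Noether's bound (Table 1). Hegedűs et al. (2019) asked whether the abelian subgroups nevertheless control the degrees, up to a fixed power.

| Reference | Groups | Degree bound |
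|---|---|---|
| Noether (1916) | all | $\lvert G\rvert$ |
| Göbel (1995) | $G\le S_n$ acting on $\mathbb R^n$, $n\ge3$ | $n(n-1)/2$ |
| van Emde Boas & Kruyswijk (1969); Schmid (1991) | abelian | $m(1+\ln(\lvert G\rvert/m))$ |
| Hegedűs et al. (2019) | simple, of Lie type | $\lvert G\rvert^{39/40}$ |
| **Theorem 4.2** | **all** | $O((m\log\lvert G\rvert)^4)$ |

*Table 1. Here $m$ is the largest element order. The earlier bounds hold for generators of the invariant ring. Ours holds for separating invariants, which are what universality requires.*

Section 3 counts invariant layers on an arbitrary subvariety of the input space. Section 4 uses this count to interpolate any function on any orbit in low degree, and derives the results in Table 2.

| Result | Description |
|---|---|
| Theorem 4.1 | Degree $O((m\log N)^4)$ interpolates every function on an orbit of $N$ points. |
| Theorem 4.2 | Tensor size $O((m\log\lvert G\rvert)^4)$ gives invariant and equivariant universality. |
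| Theorem 4.3 | The worst-case size lies between $\delta^{1/3}$ and $2^{36}\delta^{12}$, where $\delta$ is the largest Davenport constant of an abelian subgroup. |

*Table 2. Main results.*

We close the introduction with the relation to earlier work. Groups whose degrees are close to $|G|$ were described by Cziszter & Domokos (2014) and Hegedűs et al. (2019). The separating degree was introduced by Kohls & Kraft (2010). It has been studied for abelian groups (Domokos, 2017; Huang, 2026), small groups (Domokos & Schefler, 2024), and point clouds and weighted graphs (Hordan et al., 2026). Blum-Smith & Derksen (2025) connect interpolation on generic orbits with rational invariants, and our passage from degree $k$ to $2k+1$ parallels theirs.

The method of cutting down singular loci is due to Angehrn & Siu (1995), and the deficit used below is due to Helmke (1997). Applied directly to a quotient by $G$, this method gives bounds that grow with the dimension and with the least common multiple of the element orders. We remove both dependences. Bounding volume through width is an idea of Gromov (1983) and Guth (2017), which we use in the form proved by Nabutovsky (2022). For curves, estimates related to Theorem 3.1 are obtained from expansion in Cayley graphs (Ellenberg et al., 2012). We use neither expansion nor the classification of finite simple groups.

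## 2 Preliminaries

Let a finite group $G$ act linearly on a finite-dimensional real space $V$. If $h_j$ is an invariant linear layer on $V^{\otimes j}$, the coordinates of $h_j(x^{\otimes j})$ are invariant forms of degree $j$. Every invariant form arises this way. An *invariant network with tensor size $k$* is a function

$$F(x)=M\big(h_1(x),h_2(x^{\otimes2}),\dots,h_k(x^{\otimes k})\big),\tag{1}$$

where $M$ is a multi-layer perceptron. An *equivariant network with tensor size $k$* is a finite sum $\sum_iF_i(x)P_i(x)$, where each $F_i$ has the form (1) and each $P_i$ is an equivariant polynomial map of degree at most $k$.

A family of networks is *universal* if it approximates every continuous invariant (or equivariant) map uniformly on compact sets. By the Stone–Weierstrass theorem and the universality of perceptrons, the networks (1) are universal if and only if invariants of degree at most $k$ separate orbits. For permutation actions, the same $k$ then suffices for the networks with entrywise activations of Maron et al. (2019). Those networks can sometimes use smaller tensors (Ravanbakhsh, 2020), so our lower bounds refer to the model (1).

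Let $\tau(G)$ be the least $k$ for which (1) is universal in every real representation. Let $\beta_{\rm sep}(G)$ be the least degree that separates orbits in every complex representation, and $\beta(G)$ the least degree that generates every complex invariant ring. Complexifying and taking real and imaginary parts gives

$$\tau(G)\le\beta_{\rm sep}(G)\le\beta(G).$$

The *Davenport constant* $D(H)$ of an abelian group $H$ is the least length that forces a sequence in $H$ to contain a nonempty zero-sum subsequence. It equals $\beta(H)$ (Schmid, 1991). Put

$$\delta(G)=\max\{D(H):H\le G\text{ abelian}\}.$$

> **Open Question:** Is $\tau(G)$ bounded by a fixed power of $\delta(G)$?

Question 2 of Hegedűs et al. (2019) asks for the stronger inequality $\beta(G)\le\delta(G)^{100}$.

From now on, $m$ is any positive integer such that all complex eigenvalues of all elements of $G$ on $V$ have multiplicative order at most $m$. The largest element order always qualifies. We write $\ell(N)=\max(1,\ln N)$.

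## 3 Counting Invariant Layers on Subvarieties

Let $V$ be a complex representation. We regard it as an open subset of the projective space $\mathbb P$ of lines in $V\oplus\mathbb C$, where $G$ acts trivially on $\mathbb C$. Polynomials of degree at most $k$ on $V$ are identified with forms of degree $k$ on $V\oplus\mathbb C$. For a subvariety $Z\subseteq\mathbb P$, let $R_k(Z)$ be the space of restrictions to $Z$ of the invariant forms of degree $k$.

**Theorem 3.1.** *Let $Z\subseteq\mathbb P$ be an irreducible closed subvariety of dimension $d\ge1$. As $k\to\infty$ through multiples of $|G|$,*

$$\dim R_k(Z)=\big(v(Z)+o(1)\big)\frac{k^d}{d!},\qquad\text{where}\qquad v(Z)\ge\big(2^{12}\,d\,m^2\big)^{-2d}.$$

The obvious bound is $v(Z)\ge1/|G|$. The bound in the theorem involves neither $|G|$ nor $\dim V$.

The proof is in Appendix A. The number $v(Z)$ is the normalized volume of the image of $Z$ in $\mathbb P/G$. If it were very small, that image would be metrically close to a complex of dimension $2d-1$. The restriction on eigenvalues would then force the top power of the hyperplane class to vanish on $Z$.

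## 4 Tensor Sizes for Function Approximation

**Theorem 4.1.** *Let $X$ be an orbit of $N$ points in a complex representation of $G$. Every function $X\to\mathbb C$ is the restriction of a polynomial of degree at most $2^{26}(m\,\ell(N))^4$.*

**Theorem 4.2.** *In every real or complex representation of $G$, invariants of degree at most*

$$2^{28}\big(m\,\ell(|G|)\big)^4$$

*separate all orbits. In the real case, invariant and equivariant networks with tensor size at most this number are universal.*

**Theorem 4.3.** *For every nontrivial finite group $G$,*

$$\delta(G)^{1/3}\le\tau(G)\le\beta_{\rm sep}(G)\le2^{36}\,\delta(G)^{12}\le\delta(G)^{48}.$$

We prove Theorem 4.1 here and deduce the other two in Appendix A. The plan is to build an invariant divisor on $\mathbb P$ whose worst singularities are isolated at $X$, and whose degree exceeds $n=\dim V$ only slightly. The canonical bundle $\mathcal O(-n-1)$ then cancels the term $n$. Singular loci of large dimension are cut down using linear projections, and those of small dimension using Theorem 3.1.

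We need some standard terminology. Divisors on $\mathbb P$ are effective and have rational coefficients. For a nonzero polynomial $s$ on $V$, $\operatorname{div}s$ denotes the closure in $\mathbb P$ of its zero divisor. Let $E$ be a prime divisor on a smooth variety $Y$ with a proper birational morphism to $\mathbb P$. Its *center* is its image in $\mathbb P$. Put

$$A(E)=1+\operatorname{ord}_EK_{Y/\mathbb P},\qquad a(E,\Delta)=A(E)-\operatorname{ord}_E\Delta .$$

A divisor $\Delta$ is *lc at $z$* if $a(E,\Delta)\ge0$ for all $E$ whose center contains $z$. It is *klt at $z$* if these inequalities are strict. The infimum of $A(E)/\operatorname{ord}_E\Delta$ over the same $E$ is denoted $\operatorname{lct}_z(\Delta)$. An *lc center* is the center of an $E$ with $a(E,\Delta)=0$. We also count $\mathbb P$ itself as an lc center.

We use three published facts.

* **(F1)** If $\Delta$ is lc at $x$, there is an lc center through $x$ that is contained in all the others through $x$ (Kawamata, 1997, Proposition 1.5). We denote it by $Z(\Delta)$.
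* **(F2)** Let $f_t$ be nonzero polynomials whose coefficients are regular functions on a smooth curve. For fixed $z$, the function $t\mapsto\operatorname{lct}_z(\operatorname{div}f_t)$ is lower semicontinuous (Demailly & Kollár, 2001, Theorem 3.1).
* **(F3)** The multiplier ideal $\mathcal J(\Delta)$ vanishes exactly where $\Delta$ is not klt, and $H^1(\mathbb P,\mathcal J(\Delta)(k))=0$ if $k+n+1>\deg\Delta$. Adding $\eta B$, with $0<\eta<1$ and $B$ general in a linear system, does not change $\mathcal J(\Delta)$ off the base locus (Lazarsfeld, 2004, Theorem 9.4.8 and Example 9.2.29).

**Proof of Theorem 4.1.** Let $X=Gx$ and $\ell=\ell(N)$. We may assume $N\ge2$. Replacing $V$ by the span of $X$, we may also assume $1\le n\le N$.

*Step 1: the cutting operation.* Suppose that $\Delta$ is $G$-invariant and lc at $x$, and that $Z=Z(\Delta)$ has dimension $d\ge1$. Let $B$ be a $G$-invariant divisor whose support contains $x$ but not $Z$. Let $c$ be the largest number for which $\Delta+cB$ is lc at $x$.

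Computing on a log resolution shows that $c$ is rational, and that $\Delta+cB$ has an lc center through $x$ inside $\operatorname{Supp}B$. The variety $Z$ is still an lc center, because $Z\not\subseteq\operatorname{Supp}B$. By (F1),

$$Z(\Delta+cB)\subseteq Z\cap\operatorname{Supp}B,$$

so the dimension drops. We start with $\Delta=0$ and $Z=\mathbb P$, and repeat until $Z=\{x\}$. Each cut adds $c\deg B$ to the degree.

To track the cost, define the *deficit*

$$b(\Delta)=\sup\{\operatorname{mult}_xB':\ \Delta+B'\text{ is lc at }x\}\ge0,$$

where $B'$ ranges over all divisors. Then

$$b(\Delta+cB)\le b(\Delta)-c\operatorname{mult}_xB,\qquad b(\Delta)\le d.\tag{2}$$

The first inequality is immediate. For the second, suppose $\operatorname{mult}_xB'>d$, and write $B'=c'\operatorname{div}s$ on $V$. Lemma B.3, applied to the translates $s_t(y)=s(y-z_t+x)$, shows that $\Delta+B'$ is not lc at $x$.

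*Step 2: cuts with $d>\ell$.* We have $N^{1/d}\le e^{\ell/d}<1+2\ell/d$. So for a large integer $\mu$ and $k=\lfloor(1+2\ell/d)\mu\rfloor$,

$$\binom{k+d}{d}>N\binom{\mu-1+d}{d}.$$

For each $g\in G$, choose a linear map $V\to\mathbb C^d$ that is dominant on $gZ\cap V$. By the inequality, some nonzero polynomial of degree at most $k$ on $\mathbb C^d$ vanishes to order at least $\mu$ at every point of the image of $X$. Its pullback vanishes to order at least $\mu$ on $X$ and is not identically zero on $gZ$.

Hence a general polynomial $f$ among those of degree at most $k$ vanishing to order at least $\mu$ on $X$ is not identically zero on any $gZ$. Take

$$B=\frac1{\mu|G|}\sum_{g\in G}g\cdot\operatorname{div}f .$$

This divisor is invariant and does not contain $Z$. It satisfies $\operatorname{mult}_xB\ge1$ and $\deg B\le1+2\ell/d$. By (2) and $\ell<d$, the cost of the cut is

$$c\deg B\le\int_{b(\Delta+cB)}^{b(\Delta)}\Big(1+\frac{2\ell}{\max(t,\ell)}\Big)\,dt .$$

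The intervals belonging to successive cuts lie in $[0,n]$ and do not overlap. Since $\ln n\le\ell$, all these cuts together cost at most

$$n+2\ell+2\ell\ln n\le n+4\ell^2.$$

*Step 3: cuts with $1\le d\le\ell$.* Let $\mu$ be a large multiple of $|G|$, and put $k=2^{25}d^2m^4\mu$. Theorem 3.1 gives

$$\dim R_k(Z)\ge(2^d-o(1))\frac{\mu^d}{d!}>\binom{\mu-1+d}{d}.$$

Let $t\mapsto z_t$ be the curve from Lemma B.3, so that $z_0=x$ and $z_t$ is a smooth point of $Z$ for $t\ne0$. Vanishing to order $\mu$ at $z_t$ imposes $\binom{\mu-1+d}{d}$ linear conditions on $R_k(Z)$. Their coefficients are rational functions of $t$, so there is a nonzero solution over the function field of the curve. Multiplying by a power of a local parameter makes the solution regular and nonzero at $t=0$.

Lift the solution through a fixed linear right inverse of the restriction map. This gives invariant polynomials $s_t$ of degree at most $k$, with $s_0$ not identically zero on $Z$. Take $B=\operatorname{div}s_0$. Lemma B.3 shows that $x\in\operatorname{Supp}B$ and $c\le d/\mu$. The cut therefore costs at most $2^{25}d^3m^4$.

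Each dimension occurs at most once, and $\sum_{d\le\ell}d^3\le\ell^4$. The process ends with an invariant divisor $\Delta$, lc at $x$, such that

$$Z(\Delta)=\{x\},\qquad\deg\Delta\le n+4\ell^2+2^{25}m^4\ell^4.\tag{3}$$

*Step 4: interpolation.* The forms of degree $N$ vanishing on $X$ have no other common zero. Let $B$ be the divisor of a general such form. For a small rational $\varepsilon>0$, put

$$\Delta'=(1-\varepsilon)\Delta+\frac1{2N}B.$$

By invariance, $\Delta$ is lc on a neighborhood of $X$, so $(1-\varepsilon)\Delta$ is klt there. By (F3), $\Delta'$ is klt on that neighborhood away from $X$.

Choose $E$ with center $\{x\}$ and $a(E,\Delta)=0$. For small $\varepsilon$ and every $g\in G$,

$$a(gE,\Delta')\le\varepsilon A(E)-\frac1{2N}<0.$$

Thus each point of $X$ is an isolated point of the scheme defined by $\mathcal J(\Delta')$.

Put $k=\lceil4\ell^2+2^{25}m^4\ell^4\rceil$, which is at most $2^{26}(m\ell)^4$. By (3), $\deg\Delta'<k+n+1$. By (F3), forms of degree $k$ surject onto the sections of $\mathcal O(k)$ on this scheme. They therefore take arbitrary values on $X$. ∎

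## 5 Examples

**Matrix groups over finite fields.** The group $G=\mathrm{GL}_r(q)$, $r\ge2$, has about $q^{r^2}$ elements, and its largest element order is $q^r-1$. Theorem 4.2 and the cyclic example in the proof of Theorem 4.3 give

$$q^r-1\le\tau(G)\le2^{28}q^{4r}(r^2\ln q)^4 .$$

So $\tau(G)=q^{\Theta(r)}$, whereas the bounds of Hegedűs et al. (2019) have the form $q^{\Theta(r^2)}$.

**Graphs.** Let the automorphism group $G$ of a graph, with or without node types, act on node features with any number of channels. One may take $m$ to be the length of the longest cycle of an automorphism. Theorem 4.2 then gives an instance-dependent degree bound that involves only $m$ and $\log|G|$.

**Irreducible features.** A faithful complex representation has a free orbit, and the functions on that orbit form the regular representation. By Theorem 4.1, every irreducible representation occurs among the polynomials of degree at most $2^{26}(m\,\ell(|G|))^4$. The general bound in Blum-Smith & Derksen (2025) is $|G|-1$.

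## 6 Conclusion

For every finite group, Davenport constants of abelian subgroups determine the worst-case tensor size up to a fixed power. Both parameters in Theorem 4.2 are needed: $\tau(G)$ is at least the largest element order, and $\tau(G)>\log_2|G|$ for elementary abelian $2$-groups. We have not optimized the exponents or constants.

The inequality of Hegedűs, Maróti and Pyber is proved here for separating invariants in characteristic zero. We do not prove it for generators or in positive characteristic.

## A Proofs of Main Theorems

Fix an invariant Hermitian product on $V\oplus\mathbb C$, linear in the first argument, and let $\mathbb S$ be the unit sphere. The quotient $\mathbb P/G=\mathbb S/(U(1)\times G)$ carries the metric

$$\operatorname{dist}(a,b)=\min_{\lambda\in U(1),\,g\in G}|a-\lambda gb|.$$

In both appendices,

$$\rho=\frac1{16m^2},\qquad r=\frac\rho8,\qquad K=((2m)!)^2,\qquad O_a=\{z\in\mathbb S:\operatorname{dist}(z,a)<2r\}.$$

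Let $Q$ be a compact metric space. Its *Hausdorff content* $\mathrm{HC}_j(Q)$ is the infimum of $\sum r_i^j$ over covers by balls of radii $r_i$. Its *Urysohn width* $\mathrm{UW}_{j-1}(Q)$ is the infimum of the numbers $t$ such that $Q$ maps continuously to a $(j-1)$-dimensional polyhedron with all fibers of diameter at most $t$. Nabutovsky (2022, Theorem 1.4 and the remark after it) proved that

$$\mathrm{UW}_{j-1}(Q)\le8j\,\mathrm{HC}_j(Q)^{1/j}.\tag{4}$$

**Proof of Theorem 3.1.** Let $\pi:\mathbb P\to\mathbb P/G$ be the quotient map and $Q=\pi(Z)$. Let $G_Z$ be the group of automorphisms of $Z$ induced by its stabilizer in $G$. A general fiber of $Z\to Q$ is a free $G_Z$-orbit, so this map has degree $|G_Z|$. Define

$$v(Z)=\deg Z/|G_Z|.$$

*The dimension count.* Point stabilizers act trivially on the fibers of $\mathcal O(|G|)$. This bundle therefore descends to an ample line bundle $\mathcal L$ on $\mathbb P/G$. The sections of $\mathcal L^j$ are the invariant forms of degree $j|G|$.

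For large $j$, Serre vanishing identifies $R_{j|G|}(Z)$ with $H^0(Q,\mathcal L^j)$. The projection formula gives $\mathcal L^d\cdot Q=|G|^dv(Z)$. The asymptotic formula now follows from Riemann–Roch.

*An upper bound on the width.* Give $\mathbb P$ the Fubini–Study distance $\arccos|\langle a,b\rangle|$, for which $\pi$ is $1$-Lipschitz. By Wirtinger's theorem, the $2d$-dimensional Hausdorff measure of $Z$ is $\omega\deg Z$, where $\omega$ is the volume of the unit ball in $\mathbb R^{2d}$.

The group $G_Z$ acts by isometries, and freely outside a null set. So some Borel set $\Omega\subseteq Z$ of measure $\omega\,v(Z)$ maps onto $Q$. By the definition of Hausdorff measure, for every $\varepsilon>0$ we can cover $\Omega$ by sets $\Omega_i\subseteq Z$ with

$$\sum_i(\operatorname{diam}\Omega_i)^{2d}\le4^dv(Z)+\varepsilon.$$

Hence $\mathrm{HC}_{2d}(Q)\le4^dv(Z)$, and (4) gives

$$\mathrm{UW}_{2d-1}(Q)\le32\,d\,v(Z)^{1/(2d)}.\tag{5}$$

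*A lower bound on the width.* We show that $\mathrm{UW}_{2d-1}(Q)\ge r$. Since $r=1/(128m^2)$, this and (5) prove the theorem.

Suppose that $Q$ maps to a $(2d-1)$-dimensional polyhedron with fibers of diameter less than $r$. Take the barycentric subdivision of a sufficiently fine triangulation. By compactness, the preimages of the open stars of its vertices have diameter at most $r$.

Color each vertex by the dimension of the face whose barycenter it is. Distinct stars of the same color are disjoint. Therefore

$$Q=U_1\cup\dots\cup U_{2d},$$

where each $U_i$ is a disjoint union of open pieces of diameter at most $r$.

We claim that $\mathcal O(K)$ is topologically trivial on the part of $Z$ lying over $U\cup U'$, for any two of these sets $U,U'$. Continuous sections of $\mathcal O(K)$ are continuous functions $\sigma$ on the corresponding subset of $\mathbb S$ with $\sigma(\lambda z)=\lambda^K\sigma(z)$.

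The unit vectors over each piece lie in some $O_a$. On that piece use the function $\sigma_a$ of Lemma B.2. This defines nowhere vanishing sections $\sigma$ over $U$ and $\sigma'$ over $U'$. The intersections of a piece of $U$ with a piece of $U'$ are disjoint open sets. So Lemma B.2 gives a continuous function $h$ on the part of $Z$ over $U\cap U'$ with $\sigma/\sigma'=e^h$.

Let $\chi+\chi'=1$ be a partition of unity on $U\cup U'$ subordinate to $U,U'$. The sections

$$\sigma e^{-\chi'h}\quad\text{over }U,\qquad\sigma'e^{\chi h}\quad\text{over }U'$$

are continuous when the exponents are extended by zero. They agree on the overlap and vanish nowhere. This proves the claim.

Pairing the sets $U_i$, we cover $Z$ by $d$ open sets on each of which the class $\xi=c_1(\mathcal O(K))$ vanishes. Lift $\xi$ to cohomology relative to each of these sets. The product of the lifts lies in $H^{2d}(Z,Z)=0$, so $\xi^d=0$. This contradicts $\langle\xi^d,[Z]\rangle=K^d\deg Z>0$. ∎

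**Proof of Theorem 4.2.** First let $V$ be complex, and put $k=\lfloor2^{26}(m\,\ell(|G|))^4\rfloor$. Let $Gx\ne Gy$. Choose an affine function $h$ that vanishes at $y$ and at no point of $Gx$.

By Theorem 4.1, there are polynomials $p,q$ of degree at most $k$ such that $q=1/h$ on $Gx$, and $p$ restricts on $Gy$ to the indicator of $y$. Then $p(1-hq)$ equals $1$ at $y$ and vanishes at all other points of $Gx\cup Gy$. Its average over $G$ separates the two orbits and has degree at most $2k+1$.

For real $V$, complexify and take real and imaginary parts. Invariant universality follows as in Section 2.

Now let $f$ be a continuous equivariant map. Fix $\varepsilon>0$ and a compact set $C$, which we may take to be invariant. For each $x\in C$, interpolate $f$ on $Gx$ by a real polynomial map of degree at most $k$. Averaging gives an equivariant polynomial map $P_x$ that still agrees with $f$ on $Gx$. In an invariant norm, $|f-P_x|<\varepsilon$ on an invariant neighborhood of $Gx$.

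Choose a finite subcover of $C$ and an invariant partition of unity $\chi_i$ subordinate to it. Then $|f-\sum_i\chi_iP_{x_i}|<\varepsilon$ on $C$. Approximating each $\chi_i$ by an invariant network finishes the proof. ∎

**Proof of Theorem 4.3.** Write $\delta=\delta(G)$, and note that $\delta\ge2$.

*Upper bound.* A cyclic group of order $e$ has Davenport constant $e$, so we may take $m=\delta$.

Let $P$ be a Sylow $p$-subgroup of $G$, and let $H$ be a maximal abelian normal subgroup of $P$, of order $p^a$. Such a subgroup is its own centralizer in $P$. Thus $P/H$ embeds in $\operatorname{Aut}H$. As $H$ has at most $a$ generators,

$$|P|\le|H|\cdot|H|^a\le p^{2a^2}.$$

Write $H=\bigoplus_iC_{p^{e_i}}$. Repeating the $i$-th generator $p^{e_i}-1$ times gives a sequence with no nonempty zero-sum subsequence. Hence $\delta>\sum_i(p^{e_i}-1)\ge a(p-1)$. Summing over primes,

$$\ln|G|\le2\delta^2\sum_p\frac{\ln p}{(p-1)^2}\le4\delta^2.$$

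Theorem 4.2 gives $\beta_{\rm sep}(G)\le2^{28}(4\delta^3)^4=2^{36}\delta^{12}\le\delta^{48}$.

*Lower bound.* This part uses standard arguments; compare Schmid (1991), Kohls & Kraft (2010) and Hordan et al. (2026).

First, $\tau(G)\ge\tau(H)$ for every subgroup $H$. Indeed, embed a real representation $U$ of $H$ as a summand of the induced representation. Two vectors of $U$ lie in the same $G$-orbit only if they lie in the same $H$-orbit, and $G$-invariants restrict to $H$-invariants on $U$.

Next, let $C_e$ rotate $\mathbb C=\mathbb R^2$. Invariants of degree less than $e$ are polynomials in $|z|^2$, so $\tau(C_e)\ge e$.

Finally, let $C_p^s$ act on $\mathbb C^{s+1}$ by the diagonal matrices of $p$-th roots of unity with determinant $1$. A monomial $z^\alpha\bar z^\gamma$ is invariant exactly when all the differences $\alpha_i-\gamma_i$ are congruent modulo $p$. In degree at most $s$ some variable is absent, so all these differences are divisible by $p$. Such monomials do not separate the distinct orbits of $(1,\dots,1)$ and $(e^{2\pi i/p},1,\dots,1)$. Thus $\tau(C_p^s)>s$.

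It follows that every abelian subgroup $H\le G$ has exponent $e\le\tau$ and rank at most $\tau$, where $\tau=\tau(G)$. The bound of van Emde Boas and Kruyswijk (see Alford et al., 1994, Theorem 1.1) gives

$$D(H)\le e\big(1+\ln(|H|/e)\big)\le\tau\big(1+(\tau-1)\ln\tau\big)\le\tau^3.\qquad∎$$

## B Supplementary Lemmas

**Lemma B.1.** *For every $a\in\mathbb S$ there is an integer $1\le k_a<2m$, depending only on the $U(1)\times G$-orbit of $a$, with the following property. If $g\in G$, $\lambda\in U(1)$ and $|ga-\lambda a|\le\rho$, then $\lambda$ is within distance $\rho$ of a $k_a$-th root of unity.*

*Proof.* Put

$$S_t=\{\lambda\in U(1):|ga-\lambda a|\le t\text{ for some }g\in G\}.$$

These sets depend only on the orbit of $a$. The triangle inequality gives $S_tS_u\subseteq S_{t+u}$. Since $G$ acts unitarily, each $\lambda\in S_t$ is within $t$ of an eigenvalue, and hence of a root of unity of order at most $m$.

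Let $\Sigma$ be the set of roots of unity of order at most $m$ that lie in $S_{2\rho}$. Every element of $S_\rho$ is within $\rho$ of $\Sigma$. Let $k_a$ be the order of the group generated by $\Sigma$. It remains to show that $k_a<2m$.

Suppose not. Adjoin the elements of $\Sigma$ one at a time. At some point we pass from a group $\Lambda_0$ of order less than $2m$ to a group $\Lambda_1=\langle\Lambda_0,\zeta\rangle$ of order at least $2m$, with $\zeta\in\Sigma$. Every element of $\Lambda_0$ is a product of fewer than $2m$ elements of $\Sigma$. Every element of $\Lambda_1$ is then a product of fewer than $3m$ of them, so $\Lambda_1\subseteq S_{6m\rho}$.

Since $|\Lambda_1|\ge2m$, the group $\Lambda_1$ contains some $e^{i\theta}$ with $\pi/(2m)\le\theta\le\pi/m$. This point is at distance at least $1/m$ from every root of unity of order at most $m$. But $6m\rho<1/m$, a contradiction. ∎

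**Lemma B.2.** *For every $a\in\mathbb S$ there is a continuous, nowhere vanishing function $\sigma_a$ on $O_a$ with $\sigma_a(\lambda z)=\lambda^K\sigma_a(z)$ for $\lambda\in U(1)$. These functions can be chosen so that every ratio $\sigma_a/\sigma_b$ has a continuous $U(1)$-invariant logarithm on $O_a\cap O_b$.*

*Proof.* Define

$$s_a(z)=\sum_{g\in G}\max\Big(0,\,2r-\min_{\lambda\in U(1)}|z-\lambda ga|\Big)\,\langle z,ga\rangle^{k_a}.$$

This function is continuous and $G$-invariant, and $s_a(\lambda z)=\lambda^{k_a}s_a(z)$. We claim that

$$z\in O_a,\ \ |z-a|\le6r\quad\Longrightarrow\quad s_a(z)\ne0,\ \ |\arg s_a(z)|\le2k_a\rho.\tag{6}$$

At least one term of the sum is nonzero, because $z\in O_a$. For any such term, the minimizing $\lambda$ is the phase of $\langle z,ga\rangle$, and $|a-\lambda ga|\le8r=\rho$. By Lemma B.1, $\bar\lambda$ is within $\rho$ of a $k_a$-th root of unity, and so is $\lambda$. The term therefore has argument at most $2k_a\rho<1/4$ in absolute value. Summing the terms proves (6).

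Every $U(1)\times G$-orbit in $O_a$ contains a point within $2r$ of $a$. So $s_a$ has no zero on $O_a$. Put $\sigma_a=s_a^{K/k_a}$.

Suppose that $O_a$ meets $O_b$. Replacing $b$ by another point of its $U(1)\times G$-orbit multiplies $s_b$ by a constant. We may thus assume $|a-b|<4r$. On $O_a\cap O_b$, the function

$$\psi=s_a^{k_b}/s_b^{k_a}$$

is $U(1)\times G$-invariant. To evaluate it we may take $|z-a|<2r$, and then $|z-b|<6r$. By (6),

$$|\arg\psi|\le4k_ak_b\rho<1.$$

So the principal logarithm of $\psi$ is continuous and invariant. Since $k_ak_b$ divides $K$, we have $\sigma_a/\sigma_b=\psi^{K/(k_ak_b)}$, and the lemma follows. ∎

The last lemma is the moving-point argument of Angehrn and Siu, in the form used in Section 4.

**Lemma B.3.** *Let $\Delta$ be lc at $x\in V$, and let $Z=Z(\Delta)$ have dimension $d\ge1$. There are a smooth irreducible curve $T$, a point $0\in T$ and a morphism $t\mapsto z_t\in Z\cap V$, with $z_0=x$ and $z_t$ a smooth point of $Z$ for $t\ne0$, that have the following property.*

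*Let $s_t$ be a polynomial on $V$ whose coefficients are rational functions on $T$, regular at $0$, with $s_0\ne0$. Suppose that $s_t|_Z$ vanishes to order at least $\mu\ge1$ at $z_t$ for all $t\ne0$ near $0$. Then $\Delta+c\operatorname{div}s_0$ is not lc at $x$ for any rational $c>d/\mu$.*

*Proof.* We first find a number $\alpha\ge0$ and a dense Zariski open set $Z^\circ$ of smooth points of $Z\cap V$ such that

$$\operatorname{lct}_z(\Delta+c\operatorname{div}s)\le\frac{\mu\alpha+d}{\mu\alpha+c\mu}\tag{7}$$

whenever $z\in Z^\circ$, $s\ne0$, and $s|_Z$ vanishes to order at least $\mu$ at $z$. If $Z=\mathbb P$, take $\alpha=0$ and $Z^\circ=V$, and use the blow-up of $z$.

Otherwise, take a log resolution $f:Y\to\mathbb P$ with a prime divisor $E$ such that $f(E)=Z$ and $a(E,\Delta)=0$. Put $\alpha=A(E)=\operatorname{ord}_E\Delta$. By generic smoothness, we can choose $Z^\circ$ so that over every $z\in Z^\circ$ there is a point $y\in E$ with two properties: the map $E\to Z$ is smooth at $y$, and no component of $K_{Y/\mathbb P}$ or $f^*\Delta$ other than $E$ passes through $y$.

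Let $w$ be a local equation of $E$ at $y$. Let $u_1,\dots,u_d$ be affine functions that vanish at $z$ and restrict to local coordinates on $Z$. Then $w,f^*u_1,\dots,f^*u_d$ are part of a coordinate system at $y$. Give them the weights $\mu,1,\dots,1$, and let $E'$ be the exceptional divisor of the corresponding weighted blow-up. Its center in $\mathbb P$ is $\{z\}$, and

$$A(E')=(\mu+d)+\mu(\alpha-1)=\mu\alpha+d,\qquad\operatorname{ord}_{E'}\Delta=\mu\alpha.$$

In the local ring at $z$ we have $s\in(u_1,\dots,u_d)^\mu+I_Z$. The ideal $I_Z$ pulls back into $(w)$. Hence $\operatorname{ord}_{E'}s\ge\mu$, which proves (7).

Now choose an irreducible curve in $Z\cap V$ that passes through $x$ and meets $Z^\circ$. Let $T$ be its normalization and $0$ a point over $x$. Delete the finitely many other points of $T$ that map outside $Z^\circ$.

For $c>d/\mu$, the right side of (7) is less than $1$ and does not depend on $t$. Clear denominators in $\Delta+c\operatorname{div}s_t$, translate $z_t$ to the origin, and apply (F2) to the resulting family of polynomials. This gives $\operatorname{lct}_x(\Delta+c\operatorname{div}s_0)<1$. ∎
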